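# A Duality Proof of Universal Consistency in Fixed Design Regression with Mixingale Errors

Claude

*Autonomous unpublished manuscript*

A bounded function $g$ is observed with noise at fixed design points and estimated at a continuity point $x$ by a weighted sum $g_n(x)$ of the observations. Suppose that the errors form a centered $L^q$-mixingale, $1\le q\le2$, with bounded constants and uniformly integrable $q$th absolute powers. Fan (1990) showed that $g_n(x)\to g(x)$ in $L^q$ if the weights have bounded absolute sums, sum to one in the limit, concentrate near $x$, and are uniformly small. We give a short, self-contained proof of this theorem, including its necessity statements. The noise is tested against one random variable, which is shown to have little correlation with most of the errors. No martingale decomposition of the errors and no auxiliary law of large numbers is used. For $1<q\le2$, the method also removes the uniform integrability assumption.

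## 1. Introduction and Definitions

Suppose that, at nonrandom points $x_i^{(n)}$ of a compact set $A\subset\mathbb R^p$, one observes

$$Y_i^{(n)}=g(x_i^{(n)})+\varepsilon_i^{(n)},\qquad i=1,\dots,n.$$

The function $g:A\to\mathbb R$ is bounded, and the errors have mean zero but may be dependent and differently distributed. Given nonrandom real weights $W_{ni}(x)$, the value $g(x)$ is estimated by

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i^{(n)}.$$

Georgiev [5] studied this estimator for independent errors. Müller [9], adapting a notion of Stone [12], proved its universal consistency for independent, identically distributed errors. The main theorem of Fan [4, Theorem 2.3] extends universal consistency to mixingale errors, with no condition on the rate at which the dependence decays.

Fan's proof follows Andrews [1], whose argument is the simplest earlier one known to us at this level of generality. It first establishes a law of large numbers for martingale differences. It then splits the errors into many martingale difference arrays and applies that law to each. Andrews' theorem was generalized by Davidson [3], and the same decomposition is used by Kuo, Vardy, and Watson [6]. For strongly mixing errors, truncation and a covariance inequality suffice (see, for instance, Shi and Shah [11, Lemma H.2]). That shortcut does not apply directly here, because truncation need not preserve the mixingale property.

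Our purpose is to prove Fan's theorem without the martingale law or the decomposition. We write the $L^q$ norm of the noise $S=g_n(x)-Eg_n(x)$ as $E(ZS)$, with $EZ^2\le1$. The $i$th error can correlate appreciably with $Z$ only if the conditional expectation of $Z$ changes appreciably near time $i$. Since $EZ^2\le1$, this happens for only boundedly many $i$, and these indices carry vanishing weight.

Section 2 contains the proof and an extension for $q>1$. Section 3 explains why the variance and normality statements of [4] are not reproved. We first fix the terminology, writing $\|X\|_q$ for the $L^q$ norm and $I(\cdot)$ for an indicator.

**Definition 1.1.** For each $n$, let $\mathcal F_{n,k}$, $k\in\mathbb Z$, be $\sigma$-fields that are nondecreasing in $k$. The errors form an *$L^q$-mixingale* if there are constants $C_{ni}\ge0$ and numbers $\psi_m\downarrow0$ such that, for $1\le i\le n$ and $m\ge0$,

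$$\|E(\varepsilon_i^{(n)}\mid\mathcal F_{n,i-m})\|_q\le C_{ni}\psi_m,\qquad
\|\varepsilon_i^{(n)}-E(\varepsilon_i^{(n)}\mid\mathcal F_{n,i+m})\|_q\le C_{ni}\psi_{m+1}.\tag{1}$$

**Definition 1.2.** The weights are *fixed design universally consistent* at $x\in A$ if $E|g_n(x)-g(x)|^q\to0$ whenever $1\le q\le2$ and the following hold:

- $g$ is bounded on $A$ and continuous at $x$;
- the errors form a centered $L^q$-mixingale with $\sup_{i,n}C_{ni}<\infty$;
- the family $\{|\varepsilon_i^{(n)}|^q:1\le i\le n,\ n\ge1\}$ is uniformly integrable.

**Remark 1.1.** Mixingales are due to McLeish [7] for $q=2$ and to Andrews [1] for $q=1$. If the $\sigma$-fields are given only for $k\ge0$, take them to be trivial for $k<0$. The case $m=0$ of (1) gives $\|\varepsilon_i^{(n)}\|_q\le2C_{ni}\psi_0$. Definition 1.2 is the notion used in [4, Theorem 2.3], with the class of errors written out.

## 2. Consistency Results

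Fix $x\in A$. The hypotheses are those of [4], with the same labels.

**Assumptions.** (A1) The errors form a centered $L^q$-mixingale, where $1\le q\le2$, and $g$ is bounded on $A$.

(A2) The weights satisfy

- (a) $\sum_iW_{ni}(x)\to1$;
- (b) $\sum_i|W_{ni}(x)|\le B<\infty$ for all $n$;
- (c) $\sum_i|W_{ni}(x)|\,I(\|x_i^{(n)}-x\|>a)\to0$ for every $a>0$.

(A3) $\max_{i\le n}|W_{ni}(x)|\to0$.

The treatment of the bias is standard (see [5]) and is included for completeness.

**Theorem 2.1.** *Under (A1) and (A2), $Eg_n(x)\to g(x)$ if $g$ is continuous at $x$.*

**Proof.** Let $G=\sup_A|g|$. For every $a>0$,

$$\begin{aligned}|Eg_n(x)-g(x)|\le{}&B\sup_{y\in A,\ \|y-x\|\le a}|g(y)-g(x)|\\
&+2G\sum_i|W_{ni}(x)|\,I(\|x_i^{(n)}-x\|>a)+G\Big|\sum_iW_{ni}(x)-1\Big|.\end{aligned}$$

Let $n\to\infty$ and then $a\to0$. ∎

The noise is controlled by one inequality.

**Lemma 2.2.** *Let the errors form an $L^q$-mixingale, $1\le q\le2$, with $C=\sup_{i,n}C_{ni}<\infty$. Put*

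$$\tau(K)=\sup_{i,n}\big\|\varepsilon_i^{(n)}I(|\varepsilon_i^{(n)}|>K)\big\|_q.$$

*Then, for all real $w_1,\dots,w_n$, all integers $m\ge1$, and all $K>0$,*

$$\Big\|\sum_{i=1}^nw_i\varepsilon_i^{(n)}\Big\|_q\le2\big(C\psi_m+\tau(K)\big)\sum_{i=1}^n|w_i|+K\Big(2m\sum_{i=1}^nw_i^2\Big)^{1/2}.\tag{2}$$

**Proof.** Write $\varepsilon_i=\varepsilon_i^{(n)}$, $E_k=E(\cdot\mid\mathcal F_{n,k})$, and $S=\sum_iw_i\varepsilon_i$. We may assume $\|S\|_q>0$. Let $r\in[2,\infty]$ be the exponent conjugate to $q$. Take $Z=\operatorname{sgn}(S)(|S|/\|S\|_q)^{q-1}$, which means $Z=\operatorname{sgn}S$ when $q=1$. Then

$$\|S\|_q=\sum_iw_iE(Z\varepsilon_i),\qquad\|Z\|_2\le\|Z\|_r=1.\tag{3}$$

Put $D_i=E_{i+m}Z-E_{i-m}Z$, so that $\|D_i\|_r\le2$. Since $E[Z\,E_k\varepsilon_i]=E[\varepsilon_i\,E_kZ]$,

$$E(Z\varepsilon_i)=E[Z(\varepsilon_i-E_{i+m}\varepsilon_i)]+E[Z\,E_{i-m}\varepsilon_i]+E(D_i\varepsilon_i).$$

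Apply Hölder's inequality and (1) to the first two terms, and split the third according to whether $|\varepsilon_i|>K$. This gives

$$|E(Z\varepsilon_i)|\le2C\psi_m+E|D_i\varepsilon_i|\le2C\psi_m+2\tau(K)+K\|D_i\|_2.\tag{4}$$

The numbers $v_k=E[(E_kZ)^2]$ lie in $[0,1]$, and $\|D_i\|_2^2=v_{i+m}-v_{i-m}$ by Pythagoras' theorem. On summing over $i$, at most $2m$ terms with a plus sign remain uncancelled. Hence

$$\sum_{i=1}^n\|D_i\|_2^2\le2m.\tag{5}$$

Insert (4) into (3). The Cauchy–Schwarz inequality and (5) yield (2). ∎

We can now prove the main theorem of [4].

**Theorem 2.3** (Fan). *If (A2) and (A3) hold, then the weights are fixed design universally consistent at $x$. Conversely, universal consistency at $x$ implies (A2)(a) and (A3). For nonnegative weights it also implies (A2)(b) and (A2)(c).*

**Proof.** *Sufficiency.* Let $q$, $g$, and the errors be as in Definition 1.2. Since $\sum_iW_{ni}^2(x)\le B\max_i|W_{ni}(x)|\to0$, Lemma 2.2 gives

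$$\limsup_{n\to\infty}\|g_n(x)-Eg_n(x)\|_q\le2B\big(C\psi_m+\tau(K)\big)$$

for all $m$ and $K$. Uniform integrability says that $\tau(K)\to0$, so the right side tends to zero as $m,K\to\infty$. Together with Theorem 2.1, this proves $\|g_n(x)-g(x)\|_q\to0$.

*Necessity.* Take $\varepsilon_i^{(n)}=e_i$, where the $e_i$ are independent and equal $\pm1$ with probability $1/2$ each. For their natural filtration, (1) holds with $C_{ni}=\psi_0=1$ and $\psi_m=0$ for $m\ge1$. Thus $E|g_n(x)-g(x)|\to0$, and in particular $Eg_n(x)\to g(x)$, for every bounded $g$ continuous at $x$.

The choice $g\equiv1$ gives (A2)(a). The choice $g\equiv0$ gives (A3), because

$$\max_i|W_{ni}(x)|=\max_i|E[e_i\,g_n(x)]|\le E|g_n(x)|\to0.$$

For nonnegative weights, (A2)(b) follows from (A2)(a), and the choice $g(y)=I(\|y-x\|>a)$ gives (A2)(c). ∎

**Remark 2.1.** (a) The proof in [4] treats the noise in four stages:

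1. It proves a weighted law of large numbers for martingale differences, by truncating them and recentering conditionally.
2. It expands each error into martingale differences, one for each lag.
3. It transfers uniform integrability to each of the resulting arrays.
4. It applies the law to each array and recombines the limits.

Here these stages are replaced by (4), which involves one error at a time, and (5), which holds for any $Z$ with $EZ^2\le1$. Uniform integrability is used only for the original errors, and only through its definition.

(b) Cutting at the lags $\pm m$ and at a level $K$ goes back to McLeish [8] and Andrews [1], who apply the conditional expectations to the summands. Passing to a norming variable and bounding the increments of its martingale is a familiar device in Banach space theory; see Pisier [10]. Our contribution is to apply that device directly to the inequalities (1).

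**Corollary 2.4.** *Assume (A1) with $q=1$, (A2), (A3), and $\sup_{i,n}C_{ni}<\infty$. If the errors are uniformly integrable and $g$ is continuous at $x$, then $g_n(x)\to g(x)$ in probability.*

**Proof.** By Theorem 2.3, the convergence holds in $L^1$. ∎

For $q=2$, Fan [4, Theorem 2.5] uses a separate covariance argument to replace uniform integrability by the condition $\sum_m\psi_m<\infty$. A variation on (5) shows that neither condition is needed when $q>1$. It uses Clarkson's inequality [2] and the usual uniform convexity argument for martingale increments [10], both written out below.

**Theorem 2.5.** *Assume (A1) with $1<q\le2$, (A2), (A3), and $C=\sup_{i,n}C_{ni}<\infty$. Then, for every integer $m\ge1$,*

$$\|g_n(x)-Eg_n(x)\|_q\le2BC\psi_m+4C\psi_0B^{1/q}\Big(m\max_i|W_{ni}(x)|\Big)^{1-1/q}.\tag{6}$$

*Consequently, $E|g_n(x)-g(x)|^q\to0$ if $g$ is continuous at $x$.*

**Proof.** Keep the notation of the proof of Lemma 2.2, with $w_i=W_{ni}(x)$. Now $2\le r<\infty$, so for real $s,t$,

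$$\Big|\frac{s+t}2\Big|^r+\Big|\frac{s-t}2\Big|^r\le\Big(\frac{s^2+t^2}2\Big)^{r/2}\le\frac{|s|^r+|t|^r}2.$$

Substitute $s=E_{i+m}Z$ and $t=E_{i-m}Z$, and take expectations. Since $E_{i-m}[(s+t)/2]=t$, Jensen's inequality gives $E|(s+t)/2|^r\ge E|t|^r$. With $u_k=E|E_kZ|^r\in[0,1]$, it follows that

$$\|D_i\|_r^r\le2^{r-1}(u_{i+m}-u_{i-m}),\qquad\text{and so}\qquad\sum_i\|D_i\|_r^r\le2^rm.$$

By Remark 1.1, $E|D_i\varepsilon_i|\le2C\psi_0\|D_i\|_r$. Therefore (3), the first inequality in (4), and Hölder's inequality for sums give

$$\|S\|_q\le2BC\psi_m+4C\psi_0\,m^{1/r}\Big(\sum_i|w_i|^q\Big)^{1/q}.$$

As $\sum_i|w_i|^q\le B\max_i|w_i|^{q-1}$, this proves (6). For the last assertion, let $n\to\infty$ and then $m\to\infty$, and use Theorem 2.1. ∎

**Example 2.1.** For $q=1$, uniform integrability cannot simply be dropped. Take $g\equiv0$, $x_i^{(n)}=x$, and $W_{ni}(x)=1/n$. In row $n$, let the errors be independent, equal to $n$ and to $-n$ with probability $1/(2n)$ each, and zero otherwise. Then (A1)–(A3) hold with $q=1$ and $C_{ni}=1$. With probability $(1-1/n)^{n-1}\to e^{-1}$, exactly one error is nonzero, and in that case $|g_n(x)|=1$.

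## 3. A Remark on Asymptotic Normality

Put $n_x=(\sum_iW_{ni}^2(x))^{-1}$ and $\sigma_0^2=\lim_n n_x\sum_iW_{ni}^2(x)E|\varepsilon_i^{(n)}|^2$. Under further conditions on the weights and the dependence, Theorems 2.6 and 3.1 of [4] assert that $n_x\operatorname{Var}g_n(x)\to\sigma_0^2$ and that the standardized estimator is asymptotically normal. These statements play no part in the consistency theorem, and they need additional hypotheses.

**Example 3.1.** Let $e_j$, $j\in\mathbb Z$, be independent symmetric signs. Take $\varepsilon_i^{(n)}=e_i-e_{i-1}$ and $W_{ni}(x)=1/n$.

The errors are bounded and form an $L^2$-mixingale with $C_{ni}=\sqrt2$ and $\psi_m=0$ for $m\ge2$. Each is a function of two adjacent terms of an independent sequence, so the near epoch dependence and mixing conditions (A5) of [4] hold at every rate. Moreover,

$$n_x=n,\qquad n_x\max_i|W_{ni}(x)|=1,\qquad\sqrt{n_x}\max_i|W_{ni}(x)|=n^{-1/2},\qquad\sigma_0^2=2,$$

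so (A2)(b), (A3), and condition (A4) of [4] hold as well. However,

$$g_n(x)-Eg_n(x)=\frac{e_n-e_0}{n}.$$

Thus $n_x\operatorname{Var}g_n(x)=2/n\to0$. The standardized estimator equals $(e_n-e_0)/\sqrt2$, which has the same three-point distribution for every $n$.
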